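# A short proof of the regret bounds for offline-to-online bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OtO algorithm of Sentenac, Lee and Szepesvári (2025) uses an exploration budget to choose between optimism and pessimism in a finite-armed bandit with offline data. Their main theorem bounds its regret against both the logging policy and the best arm. We give a short, self-contained proof in which one inequality per arm yields the gap-dependent term, the minimax term and the cost of the budget. The constant in that cost improves from 12 to 1. The original statement needs three corrections, concerning the noise scale, unobserved arms and intermediate times under a known horizon. We show by example that it is false without each of them.

## 1 Introduction

A learner that is about to be deployed often inherits data from an earlier policy, called the logging policy. Over a short deployment, it is sensible to play arms that these data certify as good, as the Lower Confidence Bound (LCB) algorithm does. Over a long one, it pays to explore, as the Upper Confidence Bound (UCB) algorithm does. Sentenac et al. (2025) combine the two in an algorithm called OtO, which plays UCB when a budget allows it and LCB otherwise. Their main theorem says that OtO nearly matches LCB's guarantee against the logging policy and UCB's guarantee against the best arm.

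Their proof has three separate parts. An induction on an auxiliary budget handles the logging policy. The number of LCB rounds is then bounded arm by arm, with different estimates for arms above and below a benchmark. Finally, the minimax bound is imported from an analysis of UCB that identifies the maximizer of an optimization problem over sets of arms. Does the theorem need all three?

We show that it does not. Instead of the gap of an arm, we track the distance from the optimal mean to the arm's *lower confidence bound*. This distance dominates the gap, and the budget is an affine function of these distances. It also obeys the same kind of bound that the usual UCB argument gives for the gap. Completing a square produces an inequality with one free parameter. One value of the parameter bounds the regret of the LCB rounds, and another gives the minimax bound. The guarantee against the logging policy is read directly from the budget at the last UCB round.

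## 2 Related Works

**Conservative Bandits**: Budgets built from lower confidence bounds come from Wu et al. (2016). So do the idea of inspecting the last conservative round, which we keep, and the case analysis adapted by Sentenac et al. (2025), which we do not need.

The closest precedent for our treatment of the LCB rounds is due to Kazerouni et al. (2017), for linear bandits. They collect the total slack on one side of the violated constraint and apply optimism on the other, which already avoids individual gaps. They then use Cauchy–Schwarz, the elliptical potential lemma and an auxiliary maximization lemma, and cite a separate theorem for the optimistic rounds. We use their first two ideas. In our setting, one elementary lemma does the work of all the remaining steps. Du et al. (2021) give a general reduction for a different algorithm, whose budget uses realized rewards. Bounding the index of a fallback round, as we do, also appears in Deb et al. (2026).

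**Offline-to-Online**: Shivaswamy and Joachims (2012) prove gap-dependent bounds for UCB with historical data, and Cheung and Lyu (2024) express minimax bounds through a linear program. Summing the excess of the gaps over a threshold is a standard route to minimax bounds (e.g., Audibert and Bubeck, 2009). Our observation is that the same sum, formed with lower confidence bounds, also controls the budget. Chandak et al. (2026) extend OtO to linear bandits. They use a different budget and different confidence sets, and their bounds do not specialize to the explicit ones considered here.

## 3 Setting and Notation

There are $K$ arms. Arm $i$ yields i.i.d. $\sigma$-subgaussian rewards with mean $\mu_i\in[0,1]$, where $\sigma\ge 1/2$. The learner starts with a fixed number $m_i\ge0$ of samples from arm $i$, and $m=\sum_i m_i\ge1$. Write
$$
\mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i,\qquad \mu_0=\frac1m\sum_i m_i\mu_i,\qquad m_J=\sum_{j\in J}m_j .
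$$
In round $t=1,\dots,T$ the learner pulls an arm $I(t)$. Its regrets against the best arm and against the logging policy are
$$
R(t)=\sum_{s=1}^t(\mu^*-\mu_{I(s)}),\qquad R^{\log}(t)=\sum_{s=1}^t(\mu_0-\mu_{I(s)}).
$$
Let $\mathcal R(t)$ be the supremum of $\mathbb E[R(t)]$ over instances with the given offline counts.

Fix $\delta\in(0,1/2]$, since for larger $\delta$ the guarantees below are vacuous. Set
$$
\ell=4\sigma^2\log(K/\delta),
$$
so that $4\ell\ge1$. For $\sigma=1/2$, which covers all rewards in $[0,1]$, this is $\ell=\log(K/\delta)$.

Let $N_i(t)$ be the number of samples of arm $i$, offline or online, available before round $t$, and let $\hat\mu_i(t)$ be their average. The confidence bounds are
$$
\overline\mu_i(t)=\hat\mu_i(t)+\sqrt{\frac{\ell}{2N_i(t)}},\qquad
\underline\mu_i(t)=\max_{1\le s\le t}\left\{\hat\mu_i(s)-\sqrt{\frac{\ell}{2N_i(s)}}\right\}.
$$
For an arm with no samples, the upper bound is $+\infty$ and the expression in braces is $0$, as in Wu et al. (2016). By definition, $\underline\mu_i(t)$ is nondecreasing in $t$, and
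$$
\overline\mu_i(t)-\underline\mu_i(t)\le\sqrt{2\ell/N_i(t)}\qquad\text{if }N_i(t)\ge1. \tag{1}
$$

**Lemma 1.** *Let $\mathcal E_t$ be the event that $\underline\mu_i(s)\le\mu_i\le\overline\mu_i(s)$ for all arms $i$ and all $s\le t$. Then $\mathbb P(\mathcal E_t)\ge1-2t\delta$.*

*Proof*: Draw the rewards of each arm in advance. By the subgaussian tail bound, the average of the first $n\ge1$ rewards of arm $i$ differs from $\mu_i$ by more than $\sqrt{\ell/(2n)}$ with probability at most $2e^{-\ell/(4\sigma^2)}=2\delta/K$. With no samples, the bounds cannot fail. Take a union bound over the $K$ arms and the $t$ possible counts $m_i,\dots,m_i+t-1$. $\square$

## 4 Offline to Online (OtO) Algorithm

We recall the algorithm of Sentenac et al. (2025). Given a parameter $\alpha>0$, it computes from the offline data
$$
\beta=\frac{\sum_i\sqrt{m_i}}{m}\sqrt{2\ell},\qquad b=\max_i\underline\mu_i(1),\qquad \gamma=b-\alpha\beta .
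$$
It also keeps a proxy horizon $\tilde T_t$. If $T$ is known, $\tilde T_t=T$. Otherwise $\tilde T_t$ is the smallest of $2,4,8,\dots$ that is at least $t$, so that $\tilde T_t\le2t$. In both cases $\tilde T_t$ is nondecreasing and $\tilde T_t\ge t$.

Each round is either a UCB round or an LCB round. Among the first $t$ rounds, let $T_i^U(t)$ count the UCB rounds in which arm $i$ is pulled, and let $T^L(t)$ count the LCB rounds.

> **Algorithm 1 (OtO).** In each round $t=1,\dots,T$:
>
> 1. Choose $U(t)\in\arg\max_i\overline\mu_i(t)$ and $L(t)\in\arg\max_i\underline\mu_i(t)$.
> 2. Compute the budget
> $$B(t)=\sum_iT_i^U(t-1)\big(\underline\mu_i(t)-\gamma\big)+\underline\mu_{U(t)}(t)-\gamma+\big(T^L(t-1)+\tilde T_t-t\big)\alpha\beta .$$
> 3. If $B(t)>0$, pull $U(t)$ (a UCB round). Otherwise pull $L(t)$ (an LCB round).

**Theorem 1.** *On any instance, with probability at least $1-2T\delta$, OtO satisfies for all $1\le t\le T$*
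$$
R^{\log}(t)\le t\beta+\tilde T_t\,\alpha\beta \tag{2}
$$
*and*
$$
R(t)\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac{4\ell}{\Delta_i^2}-m_i\right)_++\frac{K\ell}{\alpha\beta}. \tag{3}
$$
*Moreover, for all $1\le t\le T$,*
$$
\mathcal R(t)\le\max_{J\subseteq[K]}\frac52\,t\sqrt{\frac{|J|\ell}{t+m_J}}+\frac{K\ell}{\alpha\beta}+2t^2\delta. \tag{4}
$$

*Sketch of Proof*: The budget is positive at the last UCB round, which gives (2). It is nonpositive at the last LCB round, which together with Lemma 2 below bounds the regret of all LCB rounds. The same lemma bounds the regret of the UCB rounds. The complete argument is in Section 6. $\square$

For comparison, Theorem 1 of Sentenac et al. (2025) states the following bounds, with $\ell=\log(K/\delta)$:
$$
R^{\log}(t)\le t\big(1+(1+\mathbf 1_{T\text{ unknown}})\alpha\big)\beta, \tag{2'}
$$
$$
R(t)\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac{4\ell}{\Delta_i^2}-m_i\right)_++\frac{12K\ell}{\alpha\beta}+K, \tag{3'}
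$$
$$
\mathcal R(t)\le\max_{J\subseteq[K]}\left\{2t\sqrt{\frac{2|J|\ell}{t+m_J}}+|J|\right\}+\frac{12K\ell}{\alpha\beta}+2t^2\delta. \tag{4'}
$$
Clearly (3) implies (3'), and (4) implies (4') because $5/2<2\sqrt2$. Bound (2) implies (2') at every $t$ when the horizon is unknown, and at $t=T$ when it is known.

**Remark 1.** We depart from the printed statement in three places. Section 5 shows that it fails in each.

- (a) With a known horizon, (2') is also claimed for $t<T$. The original proof treats only $t=T$. At earlier times we prove (2) instead.
- (b) The original assumes 1-subgaussian rewards, but its confidence radius is the Hoeffding radius for $\sigma=1/2$. Our case $\sigma=1/2$ is the algorithm as printed. Our case $\sigma=1$ covers all 1-subgaussian instances, with the radius and $\beta$ doubled. The noise assumption enters only through Lemma 1.
- (c) The original gives no convention for the lower bound of an unobserved arm, although its proof treats this bound as finite. We use $0$.

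## 5 Numerical Illustration

The following examples justify Remark 1 and are not used in the proof. All have $K=2$, $\alpha=1$, $m_1=10^4$ and $\delta=2e^{-18}$. They use the printed choice $\ell=\log(K/\delta)=18$, so the confidence radius after $n$ samples is $3/\sqrt n$. In each of them $2T\delta<10^{-3}$.

**(a) Early rounds with a known horizon.** Let $m_2=1$, let $T=100$ be known, and let arms 1 and 2 pay $1$ and $0$ deterministically. Then $\beta=606/10001$, $b=0.97$ and $U(1)=2$. Since $B(1)=100\beta-3.97>0$, arm 2 is pulled. Hence $R^{\log}(1)>0.99>2\beta$ surely, contradicting (2') at $t=1$.

**(b) Noise scale.** Keep these counts and arm 1, take $T=1$, and give arm 2 the law $\mathcal N(0,1)$. Its offline sample exceeds $4$ with probability greater than $3\cdot10^{-5}>2T\delta$. On that event $U(1)=L(1)=2$, so $R^{\log}(1)>0.99>3\beta$, contradicting (2') at $t=T$.

**(c) Unobserved arms.** Let $m_2=0$ and $T=10^4$, and let arms 1 and 2 pay $0$ and $1$ deterministically. Then $\beta=0.06$. If the lower bound of an unobserved arm is read as $-\infty$, then $U(t)=2$, $B(t)=-\infty$ and $L(t)=1$ in every round. Thus $R(T)=10^4$, while the right side of (3') is $7202$.

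## 6 Proof of the main theorem (Theorem 1)

Define
$$
n_i(t)=T_i^U(t-1)+\mathbf 1\{U(t)=i\},\qquad d_i(t)=\mu^*-\underline\mu_i(t).
$$
The count $n_i(t)$ includes the arm proposed by UCB in round $t$, whether or not it is pulled. Since $\sum_in_i(t)=t-T^L(t-1)$ and $\gamma=b-\alpha\beta$, the budget simplifies to
$$
B(t)=\tilde T_t\,\alpha\beta-\sum_in_i(t)\big(b-\underline\mu_i(t)\big). \tag{5}
$$

**Lemma 2.** *Suppose $\mathcal E_t$ holds, and write $n_i=n_i(t)$ and $d_i=d_i(t)$. Every arm has $d_i\ge\Delta_i$, and*
$$
(m_i+n_i)\,d_i^2\le4\ell\qquad\text{if }n_i\ge1. \tag{6}
$$
*Consequently, for every $x\ge0$,*
$$
4x\sum_in_i(d_i-x)\le\sum_i(4\ell-m_ix^2)_+ . \tag{7}
$$

*Proof*: We have $d_i\ge\Delta_i\ge0$ because $\underline\mu_i(t)\le\mu_i$. Suppose $n_i\ge1$, and let $s\le t$ be the last round counted by $n_i$. Then $U(s)=i$ and $m_i+n_i\le N_i(s)+1$.

If $N_i(s)=0$, then $m_i+n_i=1$ and $\underline\mu_i(t)\ge0$, so $d_i\le1$ and (6) holds. Otherwise $m_i+n_i\le2N_i(s)$. Since $U(s)=i$, we have $\mu^*\le\overline\mu_i(s)$. Monotonicity of the lower bound and (1) then give
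$$
d_i\le\overline\mu_i(s)-\underline\mu_i(s)\le\sqrt{2\ell/N_i(s)},
$$
which proves (6).

We prove (7) term by term. Only arms with $n_i\ge1$ and $d_i>x$ can contribute a positive term on the left. For these, $(d_i-2x)^2\ge0$ and (6) give
$$
4x\,n_i(d_i-x)\le n_id_i^2\le4\ell-m_id_i^2\le4\ell-m_ix^2. \qquad\square
$$

Now fix $t\le T$ and assume $\mathcal E_t$, which implies $\mathcal E_s$ for all $s\le t$. By monotonicity of the lower bounds,
$$
\mu_{L(s)}\ge\max_i\underline\mu_i(s)\ge b\qquad\text{for all }s\le t. \tag{8}
$$

**Regret against the logging policy.** By (1), $b\ge\underline\mu_i(1)\ge\mu_i-\sqrt{2\ell/m_i}$ whenever $m_i\ge1$. Averaging with weights $m_i/m$ gives $b\ge\mu_0-\beta$. Together with (8), this yields
$$
R^{\log}(t)\le t\beta+\sum_{s=1}^t(b-\mu_{I(s)})\le t\beta+\sum_iT_i^U(t)(b-\mu_i).
$$
If there has been no UCB round, the last sum is zero. Otherwise let $s\le t$ be the last UCB round. Then $T_i^U(t)=n_i(s)$ and $B(s)>0$, so (5) gives
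$$
\sum_iT_i^U(t)(b-\mu_i)\le\sum_in_i(s)\big(b-\underline\mu_i(s)\big)<\tilde T_s\,\alpha\beta\le\tilde T_t\,\alpha\beta .
$$
This proves (2).

**Regret of the LCB rounds.** By (8), each LCB round costs at most $D:=\mu^*-b\ge0$. Let $s\le t$ be the last LCB round, if there is one. Then $B(s)\le0$, and $b-\underline\mu_i(s)=d_i(s)-D$. Using (5), and then (7) at time $s$ with $x=D$, we obtain
$$
D\,\tilde T_s\,\alpha\beta\le D\sum_in_i(s)\big(d_i(s)-D\big)\le K\ell . \tag{9}
$$
There are at most $s\le\tilde T_s$ LCB rounds, so together they cost at most $K\ell/(\alpha\beta)$. Since $T_i^U(t)\le n_i(t)$, it follows that
$$
R(t)\le\sum_in_i(t)\Delta_i+\frac{K\ell}{\alpha\beta}. \tag{10}
$$

**Regret of the UCB rounds.** If $\Delta_i>0$, then (6) and $\Delta_i\le d_i(t)$ give $n_i(t)\le(4\ell/\Delta_i^2-m_i)_+$. Substituting this into (10) proves (3).

For the minimax bound, set
$$
\rho=\max_{J\subseteq[K]}\sqrt{\frac{4\ell|J|}{t+m_J}}>0 .
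$$
By definition, $\sum_{j\in J}(4\ell-m_j\rho^2)\le t\rho^2$ for every $J$. Taking for $J$ the arms whose term is positive shows that the right side of (7) at $x=\rho$ is at most $t\rho^2$. As $\sum_in_i(t)\le t$, we get
$$
\sum_in_i(t)\Delta_i\le t\rho+\sum_in_i(t)\big(d_i(t)-\rho\big)\le t\rho+\frac{t\rho^2}{4\rho}=\frac54\,t\rho . \tag{11}
$$

Finally, $\mathcal E_T$ implies $\mathcal E_t$ for every $t\le T$. By Lemma 1, (2) and (3) therefore hold for all $t\le T$ with probability at least $1-2T\delta$. For (4), use (10) and (11) on $\mathcal E_t$, and use $R(t)\le t$ on its complement, which has probability at most $2t\delta$. $\square$

## 7 Conclusions

The guarantees of OtO follow from the identity (5) and the per-arm inequality (6). The cost of the budget and the minimax term are two instances of the single estimate (7), taken at $x=\mu^*-b$ and at $x=\rho$.

The proof also shows when pessimism ends, because (9) holds at every LCB round. On $\mathcal E_T$, if $b<\mu^*$, OtO plays UCB in every round whose proxy horizon exceeds $K\ell/(\alpha\beta(\mu^*-b))$. In particular, with a known horizon above this threshold, it plays UCB from the first round.

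## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*.

Chandak, K., Kitamura, T., and Tan, X. (2026). Offline-to-online learning in linear bandits. *Reinforcement Learning Journal*, 7. arXiv:2606.04305.

Cheung, W. C. and Lyu, L. (2024). Leveraging (biased) information: Multi-armed bandits with offline data. In *International Conference on Machine Learning*, pages 8286–8309.

Deb, R., Ghavamzadeh, M., and Banerjee, A. (2026). Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708.

Du, Y., Wang, S., and Huang, L. (2021). A one-size-fits-all solution to conservative bandit problems. In *AAAI Conference on Artificial Intelligence*. arXiv:2012.07341.

Kazerouni, A., Ghavamzadeh, M., Abbasi-Yadkori, Y., and Van Roy, B. (2017). Conservative contextual linear bandits. In *Advances in Neural Information Processing Systems*. arXiv:1611.06426.

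Sentenac, F., Lee, I., and Szepesvári, C. (2025). Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259.

Shivaswamy, P. and Joachims, T. (2012). Multi-armed bandit problems with history. In *International Conference on Artificial Intelligence and Statistics*, pages 1046–1054.

Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. (2016). Conservative bandits. In *International Conference on Machine Learning*, pages 1254–1262. arXiv:1602.04282.
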